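# Sharp Limits of Persistence Calibration in Decision-Focused Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of keeping old decisions depends on how individuals move between two populations. Liu and Liu (2026) estimate it with an entropy-regularized decision-focused coupling, tuned to reproduce the observed share of individuals whose optimal decision changes. We ask how far this estimate can exceed the true regret when the target share is first divided by a factor $\lambda\ge1$, where $\lambda=1$ is the original rule. For linear programs with $K$ decisions in use, equal decision shares in the two populations, and a fixed observed share of at most $1/2$, we obtain three thresholds. First, for arbitrary populations, the estimate is a lower bound on the true regret above $\lambda=(1+o(1))\log K/\log\log K$, and it can be too large by any factor below this threshold. Second, for log-concave populations, the threshold for a bounded overestimate is $2$, and for fixed $\lambda>2$ the worst-case factor is of order $\log K$. Third, if in addition the two observations of an individual are conditionally i.i.d., every $\lambda>1$ gives a bounded overestimate. The original rule remains unbounded in this last class, already on the unit square with observed share $1/2$.

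## 1. Introduction

Inferring individual transitions from aggregate data is a recurring task in operations and statistics. A common approach selects an entropy-regularized coupling of two observed distributions and tunes its one free parameter to an observed statistic. When the coupling is then used to evaluate decisions, what matters is the information that this statistic carries about regret.

Consider a clinic that assigned care plans last year. It may know both years' distributions of patient profiles, and also that one patient in ten now has a different optimal plan. Liu and Liu (2026) turn this information into a regret estimate by tuning their entropy-regularized decision-focused (DF) coupling until it changes one plan in ten. On patient data, the estimate is closer to the tracked regret than those from Wasserstein or independent couplings. They claim no error bound, and they caution that matching the share need not recover the regret. This leaves a question.

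> *How far can a regret estimate calibrated to decision persistence exceed the true regret, and how much must the calibration target be lowered to control this error?*

Two features make the answer delicate. The first is *cost*: counting changed decisions says nothing about how much each change matters. The second is *competition*: the marginals are fixed, so stronger regularization can encourage some changes at the expense of others.

### 1.1. Calibration to decision persistence

We call the share of individuals whose optimal decision changes the *switching share*. Given an observed share $s$, we tune the entropic coupling to the share $s/\lambda$ and call $\lambda\ge1$ the *deflation factor*. We study overestimation, the error that triggers unnecessary re-optimization. No method can control both directions of error (Remark 1). Table 1 summarizes the results.

| Assumption | Ratio is unbounded | Ratio is controlled |
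|---|---|---|
| None | $\lambda\le(1-o(1))\frac{\log K}{\log\log K}$ | At most $1$ for $\lambda\ge(1+o(1))\frac{\log K}{\log\log K}$ |
| Log-concave population | $\lambda<2$ | Finite for $\lambda>2$; $\Theta\big(\lambda^{-2}\log\frac{K\lambda}{s}\big)$ for $\lambda\ge3$ |
| Exchangeable transitions | $\lambda<2$ | Finite for $\lambda>2$ |
| Log-concave and conditionally i.i.d. | $\lambda=1$, at $s=1/2$ | Finite for $\lambda>1$ |

**Table 1.** Worst-case ratio of calibrated to true regret over linear programs with at most $K$ decisions in use, $K\ge4$, and equal decision shares in the two populations. The observed share $s\in(0,1/2]$ is fixed, and $o(1)$ refers to $K\to\infty$.

**Contributions.** There are two main results, each an upper bound with matching examples.

- **A sharp threshold for arbitrary populations (Section 3).** Deflation by about $\log K/\log\log K$ turns the estimate into a lower bound on the true regret. Below this threshold, every solution of the calibration equation can be wrong by an arbitrary factor. The same construction shows that increasing the regularization can *reduce* switching by a factor of this order.

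- **A constant threshold for log-concave populations (Section 4).** We prove a dimension-free bound on the mass of individuals who can switch at low cost. It lowers the threshold for a bounded overestimate to $2$, and the deflation needed for a lower bound to order $\sqrt{\log K}$. Gaussian examples show that neither can be improved.

Section 5 adds restrictions on the transitions, which give the last two rows of Table 1.

The upper bounds in Sections 3 and 4 also allow the decision shares to change. However, every coupling switches at least the net change in shares. A deflated target is therefore attainable only when individual turnover exceeds the net change by the factor $\lambda$. All our examples use identical populations.

**Organization of the paper.** Section 2 defines the calibration rule, Sections 3–5 state the results, and Section 6 lists open questions. The Appendix contains the proofs.

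### 1.2. Literature review

The analysis draws on three lines of work.

**Decision-focused transport.** Elmachtoub and Grigas (2022) introduce the decision loss used here, and Bertsimas and Mundru (2023) use decision regret as a transport cost. The closest work is Liu and Liu (2026). Their Theorem 6 shows that the entropic regret increases with the regularization parameter $\varepsilon$ and lies within $\varepsilon\log K$ of the optimistic DF divergence. Their Section 7.3 proposes persistence calibration, and their Appendix E.3 implements it without assuming that persistence is monotone in $\varepsilon$. We know of no earlier guarantee or lower bound for this rule.

**Entropic couplings.** Gravity and matching models calibrate entropic couplings to moments of the cost or surplus (Wilson 1967, Galichon and Salanié 2022). Here the cost is the unknown, and a different statistic is matched. Weed (2018), Altschuler et al. (2022), and Delalande (2022) compare regularized and unregularized optima, whereas we compare the regularized optimum with an arbitrary coupling. Our first upper bound combines two classical tools, the information projection identity of Csiszár (1975) and Fano's inequality.

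**Near-ties under random objectives.** Beier and Vöcking (2006) bound the probability of near-ties in binary programs with independent coefficients of bounded density. Our bound concerns arbitrary polytopes and is relative to the entropic switching share. It combines the inequality of Prékopa (1971), whose functional form Delalande (2022) applies to entropic transport, with the Gumbel representation of logit choice (McFadden 1974). The use of random shifts to avoid thin margins resembles the decompositions of Miller et al. (2013).

## 2. Persistence Calibration

This section fixes notation and records the basic properties of the entropic coupling.

### 2.1. Regret and switching

Let $S\subset\mathbb R^d$ be a polytope with extreme points $w_j$. For a coefficient vector $y$, let $j^*(y)$ index a minimizer of $y^\top w_j$, with ties broken by a fixed rule. The regret of decision $j$ at $y$ is $c_j(y):=y^\top(w_j-w_{j^*(y)})$.

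Let $X\sim\mu$ be an individual's coefficient vector when decisions are made, and let $Y\sim\nu$ be that vector at evaluation. We assume $\mathbb E\|Y\|<\infty$. The retained decision is $J:=j^*(X)$. Let $p$ and $q$ be the laws of $J$ and $j^*(Y)$, and set

$$I:=\{j:p_j>0\},\qquad K:=|I|\ge2,\qquad \tau:=d_{\rm TV}(p,q).$$

Only the law of $(J,Y)$ matters below, and every law with marginals $p$ and $\nu$ arises from a coupling of $\mu$ and $\nu$. For a coupling $\gamma$, its *regret* and *switching share* are

$$r(\gamma):=\mathbb E_\gamma[c_J(Y)],\qquad s(\gamma):=\mathbb P_\gamma\big(J\ne j^*(Y)\big).$$

The optimistic DF divergence is $W^{\rm O}_{\rm DF}:=\inf_\gamma r(\gamma)$. It vanishes when $\tau=0$.

### 2.2. The entropic coupling and the calibration equation

For $\varepsilon>0$, the entropic coupling $\gamma_\varepsilon$ minimizes $r(\gamma)+\varepsilon\,\mathcal I_\gamma(J;Y)$, where $\mathcal I$ denotes mutual information. This is the reduced formulation in Liu and Liu (2026, Proposition 5). Write

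$$\rho(\varepsilon):=r(\gamma_\varepsilon),\qquad \sigma(\varepsilon):=s(\gamma_\varepsilon),\qquad \Lambda(t):=\log(eK/t).$$

**Definition 1 (Calibration).** Let $\gamma$ be the true coupling and let $\lambda\ge1$. A *calibrated regret* is a value $\rho(\varepsilon)$ such that

$$\sigma(\varepsilon)=s(\gamma)/\lambda. \tag{1}$$

The next lemma collects standard consequences of the logit form of $\gamma_\varepsilon$.

**Lemma 1 (Basic properties).**

(i) There are prices $f\in\mathbb R^I$ such that, under $\gamma_\varepsilon$, the law of $J$ given $Y=y$ is

$$\pi_j(y)=\frac{e^{(f_j-y^\top w_j)/\varepsilon}}{\sum_{k\in I}e^{(f_k-y^\top w_k)/\varepsilon}}\quad(j\in I),\qquad \pi_j(y)=0\quad(j\notin I). \tag{2}$$

Conversely, any rule of this form with $\mathbb E[\pi_j(Y)]=p_j$ for all $j$ gives the unique optimal law of $(J,Y)$.

(ii) Every coupling $\gamma$ satisfies

$$r(\gamma)-\rho(\varepsilon)=\varepsilon\big(\mathbb E_\gamma[-\log\pi_J(Y)]-H_\varepsilon\big), \tag{3}$$

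where $H_\varepsilon$ is the conditional entropy of $J$ given $Y$ under $\gamma_\varepsilon$. With $\sigma=\sigma(\varepsilon)$,

$$\rho(\varepsilon)-W^{\rm O}_{\rm DF}\le\varepsilon H_\varepsilon\le\varepsilon\min\{\log K,\ \sigma\Lambda(\sigma)\}. \tag{4}$$

(iii) The function $\rho$ is nondecreasing and $\sigma$ is continuous. If $\mu=\nu$ and the optimal decision is almost surely unique, then $\sigma$ takes every value in $(0,1-\sum_jq_j^2)$.

**Remark 1 (No two-sided guarantee).** Let $S=[0,1]^2$ and $\mu=\nu=N(0,\mathrm{diag}(1,b^2))$. Keep one coordinate unchanged, and let the two observations of the other be jointly Gaussian with correlation $\cos(\pi s)$. Either choice of coordinate gives switching share $s$, but the two regrets differ by the factor $b$. No estimate based on the marginals and the switching share is therefore accurate within a bounded factor in both directions.

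## 3. Arbitrary Populations: A Sharp Deflation Threshold

We first show that a coupling which switches much more often than $\gamma_\varepsilon$ must also have larger regret.

**Theorem 1 (Deflation gives a lower bound).** Let $\gamma$ be any coupling, let $\sigma=\sigma(\varepsilon)$, and let $\lambda=s(\gamma)/\sigma$. Then

$$r(\gamma)\ge\rho(\varepsilon)+\varepsilon\sigma\big(\lambda\log\lambda-\Lambda(\sigma)\big).$$

In particular, every calibrated regret is at most $r(\gamma)$ if $(\lambda-1)\log\lambda\ge\log\big(eK/s(\gamma)\big)$.

For a fixed observed share, the smallest such $\lambda\ge1$ is $(1+o(1))\log K/\log\log K$.

Theorem 1 also explains what calibration measures. Let $\underline r(t)$ be the infimum of the regret over couplings with switching share at least $t$. If $\lambda\log\lambda\ge\Lambda(\sigma)$, then

$$\underline r(\sigma)\le\rho(\varepsilon)\le\underline r(\lambda\sigma).$$

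Thus, up to a rescaling of the share, the calibrated regret is the *best case* compatible with the observed persistence.

Taking $\gamma=\gamma_{\varepsilon_1}$ and $\varepsilon=\varepsilon_2>\varepsilon_1$ gives a second consequence. The ratio $\lambda=\sigma(\varepsilon_1)/\sigma(\varepsilon_2)$ satisfies $\lambda\log\lambda\le\Lambda(\sigma(\varepsilon_2))$, which limits how far switching can fall as regularization increases. The next theorem shows how much room these bounds leave.

**Theorem 2 (Failure below the threshold).** Let $s\in(0,1/2]$, let $L,M\ge2$ be integers, and set $\omega:=1/L+M^{-1/L}$. Let $S$ be the standard simplex with $LM+1$ vertices. Each statement below holds for a suitable finitely supported $\mu=\nu$ with unique optimal decisions.

(i) Given $1\le\lambda<1/\omega$ and $C>0$, there is a coupling $\gamma$ with $s(\gamma)=s$ such that (1) has a solution, and every solution satisfies $\rho(\varepsilon)\ge C\,r(\gamma)>0$.

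(ii) Given $\delta>0$, there are $\varepsilon_1<\varepsilon_2$ with $|\sigma(\varepsilon_1)-s/2|\le\delta$ and $\sigma(\varepsilon_2)\le\omega s+\delta$.

For large $K$, take $L=\lfloor\log K/\log\log K\rfloor$ and $M=\lfloor(K-1)/L\rfloor$. Then $M^{-1/L}\le(1+o(1))/\log K=o(1/L)$, so

$$1/\omega=(1-o(1))\log K/\log\log K.$$

Part (i) therefore matches Theorem 1, including the leading constant. Part (ii) matches the bound on nonmonotonicity within a factor $2+o(1)$.

The construction arranges the decisions in $M$ rings of length $L$. Rotating every ring changes many decisions at almost no cost. One decision in each ring, its *hub*, can also be exchanged cheaply with any other hub. The entropic coupling prefers these exchanges because each gains about $\log M$ in entropy. This occupies the hubs and blocks the rotations, so the calibration target can be reached only through expensive switches.

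## 4. Log-Concave Populations: The Threshold Is Two

The ring construction places mass on only one side of each near-tie. This section shows that log-concavity removes the resulting obstruction. For $\lambda>2$, define

$$\psi(\lambda):=\frac{(x-1)^3(3x+1)}{12},\qquad x:=\sqrt{\lambda/2}.$$

Then $\psi(\lambda)>0$, and $\psi(\lambda)\ge\lambda^2/128$ for $\lambda\ge8$.

**Theorem 3 (Guarantees under log-concavity).** Suppose that $\nu$ has a log-concave density, and let $S$ and $\mu$ be arbitrary. Let $\gamma$ be any coupling and let $\sigma=\sigma(\varepsilon)$.

(i) For every $u>0$,

$$\mathbb P_\gamma\big(J\ne j^*(Y),\ c_J(Y)\le u\big)\le\tau+2\big(1+2\sqrt{u/\varepsilon}\big)^2\sigma.$$

(ii) If $s(\gamma)\ge\tau+\lambda\sigma$ with $\lambda>2$, then

$$\rho(\varepsilon)\le W^{\rm O}_{\rm DF}+\frac{\Lambda(\sigma)}{\psi(\lambda)}\,r(\gamma).$$

(iii) If $s(\gamma)\ge15\sqrt{\Lambda(\sigma)}\,\sigma$, then $\rho(\varepsilon)\le r(\gamma)$.

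Part (i) is the main step. Beyond the net change in shares, no coupling can make nearly free switches much more than twice as often as the entropic coupling switches. The constants do not depend on the dimension, the number of decisions, the edge lengths of $S$, or the covariance of $\nu$. When the decision shares are equal, part (ii) bounds the overestimate by $\Lambda(s(\gamma)/\lambda)/\psi(\lambda)$.

Gaussian populations show that both the threshold and the order of this bound are optimal.

**Theorem 4 (Gaussian lower bounds).** Let $s\in(0,1/2]$. In each case below, there are a polytope, a nondegenerate Gaussian $\mu=\nu$, and an exchangeable Gaussian coupling $\gamma$ with $s(\gamma)=s$ and $r(\gamma)>0$, such that (1) has a solution and every solution satisfies the stated bound.

(i) For $K=3$, any $1\le\lambda<2$, and any $C>0$: $\ \rho(\varepsilon)\ge C\,r(\gamma)$.

(ii) For any even $K\ge4$ and any $\lambda\ge1$: $\ \rho(\varepsilon)\ge\dfrac{\Lambda(s/\lambda)}{420\,\lambda^2}\,r(\gamma)$.

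Theorems 3(iii) and 4(ii) show that, for fixed $s$, deflation of order $\sqrt{\log K}$ is necessary and sufficient for a lower bound under log-concavity.

In the example for part (ii), each individual has one routine decision and a menu of rarely used options. Only the routine decision truly changes. The entropic coupling also misassigns the rare options, and each such error costs order $\varepsilon\Lambda(s/\lambda)$, compared with order $\varepsilon$ for a routine switch.

## 5. Extension: Restrictions on Individual Transitions

A decision maker may also have structural knowledge of the true coupling. We call $\gamma$ *exchangeable* if $(X,Y)$ and $(Y,X)$ have the same law. We call it *conditionally i.i.d.* if $X$ and $Y$ are i.i.d. given a latent variable, as in a random-effects model. Both properties imply $\mu=\nu$.

**Theorem 5 (Thresholds under restricted transitions).** In (i) and (ii), let $\varepsilon$ solve (1) and write $s=s(\gamma)$.

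(i) If $\gamma$ is exchangeable and $\lambda>2$, then $\rho(\varepsilon)\le\dfrac{\Lambda(s/\lambda)}{\lambda\log(\lambda-1)}\,r(\gamma)$.

(ii) If $\gamma$ is conditionally i.i.d., $\nu$ has a log-concave density, and $\lambda>1$, then $\rho(\varepsilon)\le\dfrac{C_1K^3\log K}{s^4(1-1/\lambda)^4}\,r(\gamma)$ for a universal constant $C_1$.

(iii) Let $\lambda=1$ and $S=[0,1]^2$. For every $C>0$, there are a nondegenerate Gaussian $\nu$ and a conditionally i.i.d. coupling with $s(\gamma)=1/2$ such that (1) has a solution, and every solution satisfies $\rho(\varepsilon)\ge C\,r(\gamma)>0$.

Part (i) needs no regularity of the population, and its threshold is sharp by Theorem 4(i). Parts (ii) and (iii) place the original rule exactly at the boundary for log-concave random-effects models. Any fixed deflation gives a finite bound, whereas exact matching does not.

## 6. Conclusion

Persistence calibration admits one-sided guarantees once its target is deflated. With equal decision shares and a fixed observed share, the critical factor is asymptotically $\log K/\log\log K$ in general and $2$ under log-concavity or exchangeability. In log-concave random-effects models, every factor above $1$ suffices. We have not settled the boundary case $\lambda=2$, and we do not know whether the polynomial dependence on $K$ in Theorem 5(ii) can be made logarithmic.

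## Appendix. Additional Results and Proofs

### A.1. Proofs for Section 2

**Proof of Lemma 1.** (i) Consider the differentiable concave function

$$F(f):=\sum_{j\in I}p_jf_j-\varepsilon\,\mathbb E\log\sum_{j\in I}e^{(f_j-Y^\top w_j)/\varepsilon}.$$

It is unchanged when a constant is added to all prices. On $\{\max_jf_j=0\}$, it is at most $\sum_jp_jf_j+\mathbb E\max_j|Y^\top w_j|$, so it attains its maximum. The first-order condition is $\mathbb E[\pi_j(Y)]=p_j$.

For any prices satisfying this condition, $-\varepsilon\log\pi_j(y)=c_j(y)-f_j+v(y)$ with $v$ integrable. Hence

$$\varepsilon\,\mathbb E_\gamma[-\log\pi_J(Y)]-r(\gamma)\quad\text{does not depend on }\gamma. \tag{5}$$

It follows that $r(\gamma)+\varepsilon\mathcal I_\gamma(J;Y)$ equals a constant plus $\varepsilon$ times the KL divergence of the law of $(J,Y)$ from $\pi_j(y)\nu(dy)$. This proves (i).

(ii) Identity (3) follows from (5). Its expectation term is nonnegative, which gives the first inequality in (4). Clearly $H_\varepsilon\le\log K$. Fano's inequality gives

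$$H_\varepsilon\le-\sigma\log\sigma-(1-\sigma)\log(1-\sigma)+\sigma\log K\le\sigma\Lambda(\sigma).$$

(iii) Apply (3) in both directions. The two KL divergences between the laws of $(J,Y)$ under $\gamma_{\varepsilon_1}$ and $\gamma_{\varepsilon_2}$ sum to

$$(1/\varepsilon_1-1/\varepsilon_2)\big(\rho(\varepsilon_2)-\rho(\varepsilon_1)\big).$$

Thus $\rho$ is nondecreasing. Comparison with the independent coupling gives $\rho(\varepsilon)+\varepsilon\mathcal I_{\gamma_\varepsilon}(J;Y)\le r(\mu\otimes\nu)<\infty$. By Pinsker's inequality, $\sigma$ is therefore continuous and tends to $1-\sum_jp_jq_j$ as $\varepsilon\to\infty$.

If $\mu=\nu$, then (4) and Markov's inequality give

$$\sigma(\varepsilon)\le\mathbb P\Big(\min_{j\ne j^*(Y)}c_j(Y)\le u\Big)+\frac{\varepsilon\log K}{u}.$$

With unique optimal decisions, letting $\varepsilon\to0$ and then $u\to0$ shows that $\sigma(\varepsilon)\to0$. ∎

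### A.2. Proofs for Section 3

**Proof of Theorem 1.** Let $A:=\{J\ne j^*(Y)\}$. On $A$, we have $\pi_J(Y)\le1-\pi_{j^*(Y)}(Y)$. The right-hand side depends only on $Y$ and has mean $\sigma$. If $s(\gamma)>0$, Jensen's inequality therefore gives

$$\mathbb E_\gamma[-\log\pi_J(Y)]\ge-s(\gamma)\log\mathbb E_\gamma[\pi_J(Y)\mid A]\ge s(\gamma)\log\frac{s(\gamma)}{\sigma}=\sigma\lambda\log\lambda.$$

The resulting bound is trivial if $s(\gamma)=0$, with $0\log0=0$. Substitute it into (3) and use $H_\varepsilon\le\sigma\Lambda(\sigma)$. The last claim follows from $\Lambda(\sigma)=\log(eK/s(\gamma))+\log\lambda$. ∎

**Proof of Theorem 2.** *Step 1: Construction.* Label the vertices by $\ast$ and by the pairs $(i,k)$, where $i\in\mathbb Z_L$ is a position and $k\in\{1,\dots,M\}$ is a ring. The labels $(0,k)$ are the hubs. There is one type of individual for each label. Type $\ast$ has mass $1-s$, and every other type has mass $s/(LM)$.

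Fix $\alpha,\beta\in(0,1)$. On a simplex, a coefficient vector simply lists the costs of the decisions. We choose these costs as follows:

- every type pays $0$ for the decision with its own label;
- type $(i,k)$ pays $\alpha$ for decision $(i+1,k)$;
- type $(0,k)$ pays $\beta$ for decision $(0,k')$, $k'\ne k$;
- all other costs equal $1$.

Let $\gamma$ give decision $(i+1,k)$ to type $(i,k)$ and decision $\ast$ to type $\ast$. Then $s(\gamma)=s$ and $r(\gamma)=\alpha s$.

*Step 2: The hubs block the rotations.* By uniqueness, $\gamma_\varepsilon$ is invariant under permutations of the rings, so all hubs have the same price. Let $x_i$ and $z_i$ be the probabilities that type $(i,k)$ receives decision $(i+1,k)$ and decision $(i,k)$, respectively.

A hub type receives each hub decision with probability at least $z_0e^{-\beta/\varepsilon}$, so $z_0\le e^{\beta/\varepsilon}/M$. The prices in (2) cancel around a ring, which gives

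$$\prod_ix_i=e^{-L\alpha/\varepsilon}\prod_iz_i\le\frac{e^{(\beta-L\alpha)/\varepsilon}}{M}. \tag{6}$$

Pairs of cost $1$ have total probability at most $\rho(\varepsilon)$. For $0\le i<i'\le L-1$, let $U$ contain all labels in positions $i+1,\dots,i'$. Types and decisions have the same law. Hence the mass of types in $U$ with decisions outside $U$ equals the mass of types outside $U$ with decisions in $U$. Apart from pairs of cost $1$, these masses are $x_{i'}s/L$ and $x_is/L$. Therefore

$$|x_i-x_{i'}|\,s/L\le\rho(\varepsilon). \tag{7}$$

Every switch involves a hub type, a ring move by another type, or a pair of cost $1$. By (7),

$$\sigma(\varepsilon)\le\frac sL+\frac sL\sum_{i=1}^{L-1}x_i+\rho(\varepsilon)\le\frac sL+s\min_ix_i+L\rho(\varepsilon). \tag{8}$$

*Step 3: Part (i).* Take $\beta=\alpha$. By (6), $\min_ix_i\le M^{-1/L}$ for every $\varepsilon$. By (8), every solution of (1) satisfies

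$$\rho(\varepsilon)\ge\frac sL\Big(\frac1\lambda-\omega\Big)>0.$$

This bound does not depend on $\alpha$, whereas $r(\gamma)\to0$ as $\alpha\to0$. A solution exists by Lemma 1(iii), since $1-\sum_jq_j^2=2s-s^2-s^2/(LM)>s$.

*Step 4: Part (ii).* Take $\alpha=\eta^4$, $\varepsilon_1=\eta^3$, $\beta=\eta^2$, and $\varepsilon_2=\eta$, and let $\eta\to0$. By (4), $\rho(\varepsilon_2)\to0$. Thus (6) and (8) give $\limsup\sigma(\varepsilon_2)\le\omega s$.

At $\varepsilon_1$, pairs of cost $\beta$ or $1$ have probability at most $\rho(\varepsilon_1)/\beta\le\eta\log K\to0$. Hence $z_i=1-x_i-o(1)$, and $x_i-x_0\to0$ by (7). By the equality in (6), every limit point $x$ of $x_0$ satisfies $x^L=(1-x)^L$. So $x=1/2$ and $\sigma(\varepsilon_1)\to s/2$. ∎

### A.3. Additional results and proofs for Section 4

We use two classical facts. First, if $\nu$ has a log-concave density, then

$$\nu\big((1-\theta)A+\theta B\big)\ge\nu(A)^{1-\theta}\nu(B)^\theta$$

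for convex sets $A,B$ and $\theta\in(0,1)$ (Prékopa 1971). Second, if $G_j$ are independent standard Gumbel variables, then $v_j+G_j$ is the largest of the values $v_k+G_k$ with probability $e^{v_j}/\sum_ke^{v_k}$ (McFadden 1974).

**Lemma 2 (Few switches are cheap).** Let $Y\sim\nu$ have a log-concave density. For $j$ in a set $\mathcal J\supseteq I$ of extreme-point indices, let $\phi_j(y):=y^\top w_j-g_j$ with arbitrary $g_j\in\mathbb R$. Let $m(y)$ be the almost surely unique minimizing index, and let $\Delta_j(y):=\phi_j(y)-\phi_{m(y)}(y)$.

Suppose that a rule $\pi$ of the form (2) satisfies $\mathbb E[1-\pi_{m(Y)}(Y)]\le\sigma$. Let $J\in\mathcal J$ be any random index whose law is within total variation distance $\bar\tau$ of the law of $m(Y)$. Then, for every $u>0$,

$$\mathbb P\big(J\ne m(Y),\ \Delta_J(Y)\le u\big)\le\bar\tau+2\big(1+2\sqrt{u/\varepsilon}\big)^2\sigma. \tag{9}$$

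If also $\mathbb P(J\ne m(Y))\ge\bar\tau+\lambda\sigma$ with $\lambda>2$, then

$$\mathbb E[\Delta_J(Y)]\ge\varepsilon\sigma\psi(\lambda). \tag{10}$$

**Proof of Lemma 2.** Set $t:=u/\varepsilon$, fix $\eta\in(0,1)$, and let $\theta:=\eta/(\eta+t)$, so that $(1-\theta)\eta\varepsilon=\theta u$. Define

$$\bar q_j:=\mathbb P(m(Y)=j),\qquad \delta_j:=\min\big\{\bar q_j,\ \mathbb P(J=j,\ m(Y)\ne j,\ \Delta_j(Y)\le u)\big\}.$$

Truncating at $\bar q_j$ removes at most $(\mathbb P(J=j)-\bar q_j)_+$. The left-hand side of (9) is therefore at most $\bar\tau+\sum_j\delta_j$.

*Step 1: Random prices.* For $j\in I$, let $h_j:=f_j-g_j+\varepsilon G_j$ and

$$A_j:=\{y:\ \phi_j(y)-h_j+\eta\varepsilon<\phi_k(y)-h_k\ \text{ for all }k\in I\setminus\{j\}\}.$$

For $j\notin I$, let $A_j:=\emptyset$. For fixed $y$, the Gumbel formula gives

$$\mathbb P_G(y\notin A_j)=\frac{1-\pi_j(y)}{e^{-\eta}\pi_j(y)+1-\pi_j(y)}\le e^\eta\big(1-\pi_j(y)\big).$$

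Let $a_j:=\nu(A_j\cap\{m=j\})\le\bar q_j$ and $D:=1-\sum_ja_j$. Taking $j=m(y)$ above and integrating over $y$ gives $\mathbb E_G[D]\le e^\eta\sigma$.

*Step 2: Disjoint interpolants.* Fix the Gumbel variables. For $j\in I$, define

$$B_j:=\{y:\Delta_j(y)\le u\},$$

$$E_j:=\{y:\ \phi_j(y)-(1-\theta)h_j<\phi_k(y)-(1-\theta)h_k\ \text{ for all }k\in I\setminus\{j\}\}.$$

The sets $A_j$ and $B_j$ are convex, the sets $E_j$ are disjoint, and $\nu(B_j)\ge\bar q_j+\delta_j$.

A point $y'\in B_j$ satisfies $\phi_j(y')-u\le\phi_k(y')$ for all $k$. Add $\theta$ times this inequality to $1-\theta$ times the inequality defining $A_j$. The margins cancel, so $(1-\theta)A_j+\theta B_j\subseteq E_j$. Whenever $a_j>0$, Prékopa's inequality yields

$$\nu(E_j)\ge a_j^{1-\theta}(\bar q_j+\delta_j)^\theta\ge a_j\Big(1+\frac{\delta_j}{\bar q_j}\Big)^\theta\ge a_j\Big(1+(2^\theta-1)\frac{\delta_j}{\bar q_j}\Big).$$

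The second step uses $a_j\le\bar q_j$. The third uses $\delta_j\le\bar q_j$ and the concavity of $x\mapsto(1+x)^\theta$.

*Step 3: Summation.* Indices with $\bar q_j=0$ have $a_j=\delta_j=0$ and are omitted. Since $\sum_j\nu(E_j)\le1$,

$$(2^\theta-1)\sum_j\delta_j\frac{a_j}{\bar q_j}\le D.$$

Since $\delta_j\le\bar q_j$, we also have $\sum_j\delta_j(1-a_j/\bar q_j)\le D$. Together with $1-2^{-\theta}\ge\theta/2$, these bounds give

$$\sum_j\delta_j\le\frac{D}{1-2^{-\theta}}\le\frac{2D}{\theta}.$$

The left-hand side does not depend on the Gumbel variables, so $\sum_j\delta_j\le2e^\eta(1+t/\eta)\sigma$. Choose $\eta=\sqrt t/(1+2\sqrt t)$. Then

$$e^\eta\le\frac1{1-\eta}=\frac{1+2\sqrt t}{1+\sqrt t},\qquad 1+\frac t\eta=1+\sqrt t+2t\le(1+\sqrt t)(1+2\sqrt t),$$

which proves (9). Finally, with $x=\sqrt{\lambda/2}$ and the substitution $v=1+2\sqrt t$,

$$\mathbb E[\Delta_J(Y)]\ge\varepsilon\sigma\int_0^\infty\big(\lambda-2(1+2\sqrt t)^2\big)_+dt=\varepsilon\sigma\int_1^x(x^2-v^2)(v-1)\,dv=\varepsilon\sigma\psi(\lambda).\qquad∎$$

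**Proof of Theorem 3.** Apply Lemma 2 to all extreme points, with $g=0$ and $\bar\tau=\tau$. Then $m=j^*$ almost surely and $\Delta_j=c_j$, so (9) is part (i). Inequality (10) gives $\varepsilon\sigma\le r(\gamma)/\psi(\lambda)$, and (4) then gives part (ii).

For (iii), take $\mathcal J=I$ and $g=f$. Now $m(y)$ maximizes $\pi_j(y)$, so

$$\mathbb P_{\gamma_\varepsilon}(J\ne m(Y))=\mathbb E[1-\pi_{m(Y)}(Y)]\le\sigma.$$

We may therefore take $\bar\tau=\sigma$. A union bound under $\gamma_\varepsilon$ also gives $\mathbb P(m(Y)\ne j^*(Y))\le2\sigma$. Since $\Lambda(\sigma)\ge1$,

$$\mathbb P_\gamma(J\ne m(Y))\ge s(\gamma)-2\sigma\ge\sigma+12\sqrt{\Lambda(\sigma)}\,\sigma.$$

Moreover, $-\log\pi_J(Y)\ge\log\big(\pi_{m(Y)}(Y)/\pi_J(Y)\big)=\Delta_J(Y)/\varepsilon$. By (10),

$$\mathbb E_\gamma[-\log\pi_J(Y)]\ge\sigma\,\psi\big(12\sqrt{\Lambda(\sigma)}\big)\ge\sigma\Lambda(\sigma)\ge H_\varepsilon.$$

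Identity (3) completes the proof. ∎

**Proof of Theorem 4(i).** Let $S=\mathrm{conv}\{(0,0),(1,1),(1,-1)\}$, and let $Y_1\sim N(a,1)$ and $Y_2\sim N(0,b^2)$ be independent. The origin is suboptimal exactly when $V:=|Y_2|-Y_1>0$, and its regret is then $V$. Choose $a$ so that $\mathbb P(V>0)=s$. The coupling $X=(Y_1,-Y_2)$ is exchangeable, with $s(\gamma)=s$ and $0<r(\gamma)\le2\,\mathbb E|Y_2|\le2b$.

Under $\gamma_\varepsilon$, let $\kappa$ be the probability that $V>0$ and the retained decision is the origin. By the marginal constraint, $\kappa$ is also the probability that $V\le0$ and the retained decision is not the origin.

By symmetry, the two nonzero vertices have equal prices. Given $Y$ and given that one of them is retained, the better one has probability at least $1/2$. Hence

$$\sigma(\varepsilon)\le2\kappa+\frac{s-\kappa}2.$$

Every solution of (1) thus has $\kappa\ge\kappa_0:=\frac{2s}3\big(\frac1\lambda-\frac12\big)>0$. The density of $V$ is at most $1/2$, so

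$$\rho(\varepsilon)\ge\int_0^\infty(\kappa-u/2)_+\,du=\kappa^2\ge\kappa_0^2.$$

This bound does not depend on $b$, and we let $b\to0$. A solution exists because $1-\sum_jq_j^2=2s-\frac32s^2>s$. ∎

**Proof of Theorem 4(ii).** *Step 1: Construction.* Let $n=K/2-1$ and

$$S=[0,1]\times\Big\{w\in\mathbb R^n_+:\sum_iw_i\le1\Big\}.$$

Fix $b>0$ and $\delta\in(0,1/8]$. Define $a>0$ by $1-\Phi(a)^n=\delta$, where $\Phi$ is the standard normal distribution function. For independent standard normal $Z_0,\dots,Z_n$, set

$$Y_0=bZ_0,\qquad Y_i=\tfrac a4(a+Z_i)\quad(1\le i\le n).$$

The optimal decision in the simplex factor is nonzero with probability $\delta$.

Under $\gamma$, let $X_i=Y_i$ for $i\ge1$. Independently, let $(X_0,Y_0)$ be jointly Gaussian with correlation $\cos(\pi s)$. The signs of $X_0$ and $Y_0$ differ with probability $s$, so

$$s(\gamma)=s,\qquad r(\gamma)=\frac{b\,(1-\cos\pi s)}{\sqrt{2\pi}}. \tag{11}$$

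A product of logit rules is a logit rule. By Lemma 1(i), $\gamma_\varepsilon$ is therefore the product of the entropic couplings of the two factors. In the interval factor, equal prices give the correct marginal. In the simplex factor, every coupling switches with probability at most $2\delta$. Thus

$$\sigma(\varepsilon)\le2\delta+\mathbb E\,\frac1{1+e^{b|Z_0|/\varepsilon}}\le2\delta+\frac{2\varepsilon\log2}{b\sqrt{2\pi}}. \tag{12}$$

Equation (1) has a solution because $1-\sum_jq_j^2>1/2$.

*Step 2: The rare options are misassigned.* Let $W\in\{0,e_1,\dots,e_n\}$ be the retained decision in the simplex factor at $\varepsilon=1$, and let $\mathcal I$ be its mutual information with $(Z_1,\dots,Z_n)$. Its saving in regret relative to the independent coupling is

$$T:=-\tfrac a4\sum_{i=1}^n\mathbb E[Z_iW_i].$$

Optimality gives $\mathcal I\le T$. The KL divergence of any law from $N(0,1)$ is at least half its squared mean. By this fact and the Cauchy–Schwarz inequality,

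$$\mathcal I\ge\frac12\sum_{i=1}^n\mathbb P(W=e_i)\,\mathbb E[Z_i\mid W=e_i]^2\ge\frac{(4T/a)^2}{2\delta}.$$

Hence $T\le\delta a^2/8$. The optimal value in this factor is nonpositive, so its regret is at least $\mathbb E\sum_iY_iW_i=\delta a^2/4-T$. By monotonicity,

$$\rho(\varepsilon)\ge\delta a^2/8\qquad\text{for all }\varepsilon\ge1. \tag{13}$$

*Step 3: Parameters.* Let $t=s/\lambda\le1/2$, $\delta=t/4$, and $b=4\log2/(t\sqrt{2\pi})$. By (12), $\sigma(\varepsilon)\le t(1+\varepsilon)/2$, so every solution of (1) has $\varepsilon\ge1$. By (11) and (13),

$$r(\gamma)\le\pi(\log2)\lambda^2t,\qquad\rho(\varepsilon)\ge ta^2/32.$$

The Cauchy–Schwarz inequality gives

$$\tfrac12=\mathbb E\big[e^{aZ_1-a^2/2}\mathbf 1\{Z_1\ge a\}\big]\le e^{a^2/2}\,\Phi(-a)^{1/2}.$$

Also $\Phi(-a)=1-(1-\delta)^{1/n}\le8\delta/(7n)$. Thus $a^2\ge\log\frac{7n}{8t}\ge\log\frac74$. Since $K\le4n$,

$$\Lambda(t)\le\log\frac{7n}{8t}+\log\frac{32e}7\le6a^2.$$

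The claim follows from $192\,\pi\log2<420$. ∎

### A.4. Proofs for Section 5

**Proof of Theorem 5(i).** Write $i=j^*(X)$, $j=j^*(Y)$, and $\bar c=(c_i(Y)+c_j(X))/2$. On the event $i\ne j$, define $A,B>0$ by $A^2=\pi_i(X)/\pi_j(X)$ and $B^2=\pi_j(Y)/\pi_i(Y)$. The prices cancel, so $AB=e^{\bar c/\varepsilon}\ge1$. Therefore

$$\big(1-\pi_i(X)\big)+\big(1-\pi_j(Y)\big)\ge\frac1{1+A^2}+\frac1{1+B^2}\ge\frac2{1+AB},$$

where the last difference has the sign of $(A-B)^2(AB-1)$.

The left-hand side is always nonnegative and has mean $2\sigma(\varepsilon)$. Exchangeability gives $\mathbb E[\bar c\mid i\ne j]=r(\gamma)/s$. Since $x\mapsto1/(1+e^x)$ is convex on $[0,\infty)$,

$$\frac s\lambda=\sigma(\varepsilon)\ge\frac{s}{1+e^{r(\gamma)/(\varepsilon s)}}.$$

Thus $r(\gamma)\ge\varepsilon s\log(\lambda-1)$. Combine this with (4) and $W^{\rm O}_{\rm DF}=0$. ∎

**Proof of Theorem 5(ii).** We use the degree-one case of Carbery and Wright (2001, Theorem 8). There is a universal $C_0$ such that every real random variable $\xi$ with a log-concave density satisfies $\mathbb P(|\xi|\le u)\le C_0u/\mathbb E|\xi|$. Write $r=r(\gamma)$, which is positive because $s>0$ and ties have probability zero.

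*Step 1: Clusters.* Fix $v>0$. Join $i,j\in I$ if $\mathbb E|Y^\top(w_i-w_j)|\le v$, and call the connected components *clusters*. Let $\zeta$ be the probability under $\gamma$ that $J$ and $j^*(Y)$ lie in different clusters. Markov's inequality and a union bound give $\zeta\le r/u+C_0K^2u/v$ for every $u>0$. Hence $\zeta\le2K\sqrt{C_0r/v}$.

*Step 2: Persistence of the true coupling.* Given the latent variable, let $P_j$ and $Q_j$ be the conditional probabilities that $j^*(Y)$ equals $j$ and that it lies in the cluster of $j$, respectively. Let $\alpha_j:=q_j/\mathbb E[Q_j]\le1$ be the share of $j$ within its cluster. The numbers $\zeta_j:=q_j-\mathbb E[P_jQ_j]$ are nonnegative and sum to $\zeta$. Using $P_j^2\ge2\alpha_jP_jQ_j-\alpha_j^2Q_j^2$ and $Q_j^2\le Q_j$,

$$1-s=\sum_j\mathbb E[P_j^2]\ge\sum_j\big(2\alpha_j(q_j-\zeta_j)-\alpha_jq_j\big)\ge\sum_j\alpha_jq_j-2\zeta.$$

*Step 3: Persistence of the entropic coupling.* Under $\gamma_\varepsilon$, redraw the decision within the cluster of $J$ with probabilities $\alpha_j$, and call the result $J'$. Then $J'$ has law $q$, and $\mathbb P(J'=j^*(Y))\le\sum_j\alpha_jq_j$.

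The quantity $|Y^\top(w_J-w_{J'})|$ is at most the sum of $|Y^\top(w_i-w_j)|$ over the edges of a spanning forest. Redrawing therefore raises the regret by at most $Kv$. By the chain rule, it lowers the mutual information by the KL divergence of the law of $(J,Y)$ from that of $(J',Y)$. Optimality bounds this divergence by $Kv/\varepsilon$, so Pinsker's inequality gives

$$1-\sigma(\varepsilon)\le\sum_j\alpha_jq_j+\sqrt{Kv/\varepsilon}.$$

Combining the three steps with $v=\sqrt{Kr\varepsilon}$ yields

$$s(1-1/\lambda)\le\big(4\sqrt{C_0}+1\big)K^{3/4}(r/\varepsilon)^{1/4}.$$

The claim follows from $\rho(\varepsilon)\le\varepsilon\log K$. ∎

**Proof of Theorem 5(iii).** Use Steps 1 and 2 of the proof of Theorem 4(ii) with $n=1$ and $s=1/2$. Then $S=[0,1]^2$, and $X$ and $Y$ are i.i.d. given $Y_1$. Choose $b$ so that $\mathbb E\tanh(b|Z_0|/2)=4\delta$.

Since $1/(1+e^x)=\frac12-\frac12\tanh(x/2)$, the first inequality in (12) gives $\sigma(\varepsilon)<1/2$ for $\varepsilon<1$. Every solution of (1) therefore has $\varepsilon\ge1$, and (13) gives $\rho(\varepsilon)\ge\delta a^2/8$. As $\delta\to0$, we have $b=O(\delta)$, so $r(\gamma)=O(\delta)$ by (11), while $a\to\infty$. ∎
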